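# Certifying causal fairness under unobserved confounding: A tight √Γ barrier for multi-class predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor that looks causally fair in observational data can be unfair once hidden confounders are taken into account. Schröder, Frauen and Feuerriegel (2024) guard against this by bounding path-specific effects over all confounders of strength at most $\Gamma$, for one class or score at a time. Decisions, however, often depend on sets of classes. We determine how far the guarantee can be extended to all such decisions in polynomial time. First, worst-case unfairness is NP-hard to approximate within any factor below $\sqrt\Gamma$. Second, a semidefinite program achieves the factor $\sqrt\Gamma+50$ for any number $k$ of classes, whereas even sharp class-wise bounds lose at least a factor of order $\sqrt k$. Third, the same threshold governs the training of fair predictors. The best efficient guarantee is therefore conservative by a factor of $\sqrt\Gamma+O(1)$.

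## 1 Introduction

Causal fairness asks along which pathways a sensitive attribute reaches a prediction (Zhang & Bareinboim, 2018). The answer depends on confounders that may not have been recorded. Schröder et al. (2024) therefore allow for confounding up to a level $\Gamma$ and constrain the worst-case effects during training. For $k$ classes, their Algorithm 2 imposes $3k$ constraints, one per class and effect.

As an example, consider a model that recommends one of a thousand jobs. The effect of gender on each single recommendation may be tiny under every admissible confounder. Yet one confounder may shift all well-paid jobs in the same direction. A guarantee for applicants must cover every *set* of jobs, so the auditor has to search over sets and confounders together.

**This paper:** We ask how tight such a guarantee can be if it must be computed efficiently. There are three contributions.

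1. We *prove a lower bound*. Unless P = NP, no polynomial-time certificate is always within a factor smaller than $\sqrt\Gamma$ of the sharp bound. This holds even if the data distribution is known and the predictor is exactly fair without confounding.
2. We *construct a matching certificate*, with factor $\min\{\sqrt\Gamma+50,\ 1+3.57\sqrt\Gamma\}$.
3. We *transfer both results to training*, where this is the factor by which an efficient learner must tighten its fairness tolerance.

## 2 Related work

**Fairness under unobserved confounding:** Our starting point is Schröder et al. (2024). Kilbertus et al. (2019) study counterfactual fairness in additive noise models. Fawkes et al. (2024) bound parity metrics by branch and bound. Kichutkin & Marx (2026) treat linear predictors under mechanism shifts and confounding.

**Sensitivity models:** In the marginal sensitivity model (Tan, 2006), the mean of one fixed outcome has sharp closed-form bounds (Dorn & Guo, 2023; Frauen et al., 2023). Fogarty & Small (2016) exploit the fact that several outcomes must share one confounder. Frauen et al. (2024) handle multivariate outcomes by neural optimization, without a polynomial-time approximation guarantee.

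**Complexity of audits and bilinear optimization:** Kearns et al. (2018) relate subgroup audits to agnostic learning. Mathematically, the closest problem to ours is computing $\|C\|_{\infty\to1}=\max_{t_z,h_i\in[-1,1]}\sum C_{zi}t_zh_i$. Its approximation threshold is Grothendieck's constant $K_G$ (Alon & Naor, 2006; Raghavendra & Steurer, 2009). Kindler et al. (2010) and Bhattiprolu et al. (2021) treat other convex bodies. In our problem, one cube is replaced by an asymmetric polytope with a normalization in every covariate stratum.

**Techniques:** Our reduction follows the long-code method of Khot et al. (2007) and uses the invariance principle of Mossel et al. (2010). Our rounding analysis follows Rietz (1974) in separating a Gaussian main term from a remainder. Weighting by the size of a random projection also appears in Gisin & Gisin (1999).

**Research gap:** We know of no earlier result on how the approximability of a sensitivity bound depends on $\Gamma$. The new ingredients here are a predictor whose gap is exactly $\sqrt\Gamma$, and a rounding that meets all stratum normalizations at an additive cost independent of $\Gamma$.

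## 3 Setup

**Notation:** The sensitive attribute $A$ is binary. The covariate $Z$ and mediator $M$ are finite, with $P(a,z,m)>0$. A predictor is a table of class probabilities $f(y\mid a,z,m)$, $y\in[k]$, from which $\hat Y$ is drawn with independent noise. For a function $\varphi(z,m)$, put
$$\mathbb E_z\varphi=\sum_m P(m\mid z,A=1)\,\varphi(z,m),\qquad \mathbb E\varphi=\sum_zP(z\mid A=0)\,\mathbb E_z\varphi .$$
Throughout, $\Gamma>1$ is a fixed rational and $c_\Gamma=1-1/\Gamma$.

**Setting:** We use the graph of Schröder et al. (2024), with causal order $Z,A,M,Y$. Independent hidden variables $U_{\rm SE},U_{\rm IE},U_{\rm DE}$ confound $A$ with $Z,M,Y$, respectively. A structural causal model (SCM) is *compatible* if it reproduces $P$ and $U_{\rm IE}$ satisfies
$$\Gamma^{-1}\le \frac{dP(u\mid z,A=0)}{dP(u\mid z,A=1)}\le\Gamma. \tag{1}$$
This is the generalized marginal sensitivity model with weight $P(a\mid z)$ and $\Gamma_M=\Gamma$ (Frauen et al., 2023, Definition 4). Restrictions on $U_{\rm DE}$ will play no role, because it is not a parent of $\hat Y$.

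**Path-specific causal fairness:** With potential outcomes $M(a)$ and $\hat Y(a,m)$, the direct, indirect and spurious effects are
$$\begin{aligned}
\mathrm{DE}(y)&=P(\hat Y(1,M(0))=y\mid A=0)-P(\hat Y=y\mid A=0),\\
\mathrm{IE}(y)&=P(\hat Y(1,M(0))=y\mid A=0)-P(\hat Y(1,M(1))=y\mid A=0),\\
\mathrm{SE}(y)&=P(\hat Y(1,M(1))=y\mid A=0)-P(\hat Y=y\mid A=1).
\end{aligned}$$

**Definition 1 (Worst-case unfairness).** Let
$$V_\Gamma(f)=\max_{\mathrm{CF}\in\{\mathrm{DE},\mathrm{IE},\mathrm{SE}\}}\ \sup_{\text{compatible SCMs}}\ \max_{T\subseteq[k]}\Big|\sum_{y\in T}\mathrm{CF}(y)\Big|.$$
A *$\rho$-audit* is a polynomial-time algorithm that reads the rational tables $P$ and $f$ and returns a number in $[V_\Gamma(f),\rho V_\Gamma(f)]$.

**Aim:** We seek the infimum $\rho^*(\Gamma)$ of the factors for which an audit exists. For $k=2$, the quantity $V_\Gamma$ is the usual worst-case effect and can be computed exactly. The question concerns growing $k$.

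## 4 Bounds for certifying causal fairness

We take three steps. ① We write $V_\Gamma$ as a bilinear program. ② We bound $\rho^*$ from below. ③ We bound it from above. Together, the steps show that, if P ≠ NP,
$$\max\{\sqrt\Gamma,\ K_G\}\ \le\ \rho^*(\Gamma)\ \le\ \min\{\sqrt\Gamma+50,\ 1+2K_G\sqrt\Gamma\}. \tag{2}$$

The left inequality uses the Unique Games Theorem, conjectured by Khot (2002) and proved in a recent preprint (OpenAI, 2026). Readers who prefer not to rely on the preprint may read that inequality and its consequences as conditional on the conjecture. Theorems 2 and 3 do not use it.

### 4.1 Reduction to a bilinear program (Step 1)

Let
$$\mathcal S_\Gamma=\{s(z,m): 0\le s\le\Gamma+1,\ \mathbb E_zs=1\text{ for all }z\}.$$
A superscript $\circ$ marks the value of an effect in the absence of unobserved confounding.

**Lemma 1.** *The triples $(\mathrm{DE},\mathrm{IE},\mathrm{SE})$ of compatible SCMs are exactly $(\mathrm{DE}^\circ,\ \mathrm{IE}^\circ-\Delta_s,\ \mathrm{SE}^\circ+\Delta_s)$ for $s\in\mathcal S_\Gamma$, where $\Delta_s(y)=c_\Gamma\,\mathbb E[(s-1)f(y\mid1,z,m)]$.*

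*Proof.* This is the standard reweighting description of (1). Supplement B.1 gives the details. ∎

Each effect sums to zero over classes, so the maximum over $T$ is half its $\ell_1$ norm. Put $F_x(z,m)=\frac12\sum_yf(y\mid1,z,m)x_y$. The worst cases of IE and SE are then
$$V(\ell)=\max_{s\in\mathcal S_\Gamma,\ x\in[-1,1]^k}\ \ell\cdot x+c_\Gamma\,\mathbb E[(s-1)F_x], \tag{3}$$
with $\ell=-\mathrm{IE}^\circ/2$ and $\ell=\mathrm{SE}^\circ/2$, respectively.

### 4.2 Lower bounds (Step 2)

Call an instance *balanced* if $A$ is a fair coin independent of $(Z,M)$ and $f$ ignores $A$. On a balanced instance, all three effects vanish in the absence of confounding.

**Theorem 1 (The $\sqrt\Gamma$ barrier).** *Fix rationals $\Gamma'\ge\Gamma>1$ and $\varepsilon>0$. There is a constant $\gamma>0$ such that, on balanced instances, it is NP-hard to distinguish*
$$V_{\Gamma'}(f)\le\gamma\qquad\text{from}\qquad V_\Gamma(f)\ge(1-\varepsilon)\,\frac{c_\Gamma}{c_{\Gamma'}}\,\sqrt\Gamma\,\gamma,$$
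*provided the second threshold exceeds the first.*

*Proof.* See Supplement B.2. The mediator consists of independent two-valued features with mean zero, variance one and largest value $\sqrt\Gamma$. Each set of classes encodes polynomials that are bounded by 1 on the Boolean cube, and the predictor evaluates them at the mediator. A polynomial equal to one coordinate reaches $\sqrt\Gamma$ on an event that the confounder can target. A polynomial without influential coordinates essentially stays below 1. ∎

Taking $\Gamma'=\Gamma$ gives $\rho^*\ge\sqrt\Gamma$. Moreover, the factor remains at least $(\Gamma-1)/\sqrt\Gamma$ even if the auditor only has to accept predictors that are fair at an arbitrarily large fixed level $\Gamma'$.

The constant $\gamma$ in Theorem 1 is small. At the cost of a logarithm, the two cases can be made almost as far apart as $0$ and $1/2$.

**Theorem 2 (A large absolute gap).** *Let $\Gamma=2^r-1$ with $r\ge3$, and let $\varepsilon>0$ be small. On balanced instances with $\Gamma+1$ mediator values, it is NP-hard to distinguish*
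$$V_\Gamma(f)\le\frac{c_\Gamma}2\sqrt{\frac{2\ln(2\Gamma+2)}{\Gamma}}\qquad\text{from}\qquad V_\Gamma(f)\ge\frac{c_\Gamma}2-\varepsilon .$$

For small $\Gamma$, a direct embedding of the Grothendieck problem is stronger than Theorem 1. It also limits the practice of raising $\Gamma$ until fairness breaks down.

**Proposition 1.** *Assume P ≠ NP. Then $\rho^*(\Gamma)\ge K_G$ for every $\Gamma>1$. Furthermore, no polynomial-time algorithm, given $(P,f,\gamma)$, can tell whether $\sup\{\Gamma:V_\Gamma(f)\le\gamma\}$ is infinite or below $5/2$.*

*Proof.* Theorem 2 and Proposition 1 are proved in Supplement B.3. ∎

### 4.3 A matching certificate (Step 3)

We replace the scalars in (3) by vectors. Let $B(\ell)$ be the maximum of
$$\sum_y\ell_y\langle\mathbf e,\mathbf x_y\rangle+c_\Gamma\,\mathbb E\langle\mathbf s-\mathbf e,F_{\mathbf x}\rangle$$
over unit vectors $\mathbf e,\mathbf x_1,\dots,\mathbf x_k$ and vectors $\mathbf s(z,m)$ satisfying, for all $z,m,m'$,
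$$\mathbb E_z\mathbf s=\mathbf e,\qquad \langle\mathbf s(z,m),\mathbf s(z,m')\rangle\ge0,\qquad \|\mathbf s(z,m)\|^2\le(\Gamma+1)\langle\mathbf s(z,m),\mathbf e\rangle. \tag{4}$$
This is a semidefinite program. The certificate is
$$B_\Gamma(f)=\max\big\{\tfrac12\|\mathrm{DE}^\circ\|_1,\ B(-\mathrm{IE}^\circ/2),\ B(\mathrm{SE}^\circ/2)\big\}.$$

**Theorem 3 (Certificate for all decisions).** *For every $P$ and $f$,*
$$V_\Gamma(f)\le B_\Gamma(f)\le\rho(\Gamma)\,V_\Gamma(f),\qquad \rho(\Gamma):=\min\{\sqrt\Gamma+50,\ 1+2K_G\sqrt\Gamma\}.$$

*Proof.* See Supplement B.4. A single Gaussian vector selects both the set of classes and the confounder. The second constraint in (4) keeps the fluctuation of each stratum's normalization bounded, while its target grows like $\sqrt\Gamma$. Grothendieck's inequality controls the cost of repairing the fluctuations. ∎

**Remark 1.** The two sides of (2) differ by at most 50, and by a factor of at most 4.2, for every $\Gamma$. We have not optimized these constants.

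## 5 Building a fair multi-class prediction model

**Objective:** Let $L(f)$ be the Brier loss, the expected squared distance between $f(\cdot\mid A,Z,M)$ and the one-hot label. A *$\rho$-learner* reads $P$, a tolerance $\gamma>0$ and an accuracy $\varepsilon>0$. In time polynomial in the input size and $1/\varepsilon$, it returns a table $\hat f$ with
$$V_\Gamma(\hat f)\le\gamma,\qquad L(\hat f)\le\min\{L(f):V_\Gamma(f)\le\gamma/\rho\}+\varepsilon .$$
A learner chooses its own predictor, so it might hope to avoid those that are hard to audit. This does not improve the leading factor.

**Corollary 1.** *A $\rho(\Gamma)$-learner exists: minimize $L(f)$ subject to $B_\Gamma(f)\le\gamma$. Unless P = NP, no $\rho$-learner exists for $\rho<\sqrt\Gamma$.*

*Proof.* See Supplement B.5. ∎

**Bound computation:** The function $B_\Gamma$ is a maximum of linear functions of $f$, so an optimal semidefinite solution supplies a subgradient. It can thus replace the $3k$ constraints when training a neural network. The certificate remains valid there, but Corollary 1 does not cover the resulting nonconvex optimization.

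## 6 Example: the loss from class-wise bounds

Let $k=2n$, let $Z$ be constant, and let $M$ be uniform on $\{\pm1\}^n$ and independent of a fair coin $A$. Two predictors each draw a uniform index $i\in[n]$. The first, $f_1$, outputs $(i,m_i)$. The second, $f_2$, outputs $(i,m_1)$.

**Proposition 2.** *The two predictors have the same sharp interval for every effect, class and $\Gamma$. Nevertheless,*
$$V_\Gamma(f_2)=\frac{c_\Gamma}2,\qquad V_\Gamma(f_1)\le\frac{c_\Gamma}2\sqrt{\frac{4\ln(\Gamma+1)}k}.$$
*Hence any valid certificate computed from the sharp class-wise intervals loses a factor of at least $\sqrt{k/(4\ln(\Gamma+1))}$, whatever its running time.*

*Proof.* See Supplement B.1. ∎

For $\Gamma=2$ and $k=1000$, every class-wise effect of both predictors lies within $\pm0.0005$. The first predictor has $V_2<0.017$, while the second has $V_2=0.25$.

## 7 Discussion

**Applicability:** The results concern predictors with many classes and probabilistic outputs. For small $k$, one can enumerate all sets of classes. We claim no $\sqrt\Gamma$ lower bound for deterministic labels. We also take $P$ as known, which strengthens the lower bounds but leaves estimation error outside the certificate. The additive constant in (2) remains open.

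**Conclusion:** Class-wise sensitivity guarantees can be extended to every decision based on the predicted class, at a loss that does not depend on the number of classes. For efficient auditing and efficient training alike, the optimal loss is $\sqrt\Gamma+O(1)$.

## Supplement A: Theoretical background

**Unique Games (Khot, 2002; OpenAI, 2026).** An instance is a multiset of edges $(z,v,\pi)$ of a bipartite graph, where $\pi$ permutes $[R]$. A labeling $\Lambda$ satisfies an edge if $\pi(\Lambda(z))=\Lambda(v)$. The value is the largest fraction of edges satisfied by one labeling. For every $\delta\in(0,1/2)$, there is an $R$ for which distinguishing value $\ge1-\delta$ from value $\le\delta$ is NP-hard.

**Invariance (Mossel et al., 2010, Theorem 2.1).** Let the $X_j$ be independent, with mean 0, variance 1 and $E|X_j|^3\le\beta$. Write $X^J=\prod_{j\in J}X_j$. Suppose $Q=\sum_Ja_JX^J$ has degree $d$, $\sum_{J\neq\emptyset}a_J^2=1$, and $\sum_{J\ni j}a_J^2\le\tau$ for all $j$. Replacing the $X_j$ by independent standard Gaussians changes the distribution function of $Q$ by $O(d\beta^{1/3}\tau^{1/(8d)})$, uniformly.

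**Hadamard constraints (Chan, 2016).** Let $t=2^r-1\ge3$, and let $\chi_j(m)=(-1)^{j\cdot m}$ for $j,m\in\mathbb F_2^r$, $j\ne0$. A constraint lists $t$ distinct variables $v_j$ and signs $b_j$. A $\pm1$ assignment $h$ satisfies it if $(b_jh_{v_j})_j=(\chi_j(m))_j$ for some $m$. For every small $\delta>0$, given a distribution over constraints, distinguishing value $\ge1-\delta$ from value $\le(t+1)2^{-t}+\delta$ is NP-hard.

**Grothendieck's inequality (see Khot & Naor, 2012).** Vectors of norm at most 1 in a real Hilbert space satisfy $\sum C_{ij}\langle\mathbf u_i,\mathbf v_j\rangle\le K_G\|C\|_{\infty\to1}$, where $1.67<K_G<1.783$. Given Unique Games hardness, approximating $\|C\|_{\infty\to1}$ within any factor below $K_G$ is NP-hard (Raghavendra & Steurer, 2009).

**Gaussian concentration.** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t>0$ with probability at most $e^{-t^2/2}$.

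## Supplement B: Proofs

### B.1 Identification and signed instances

**Proof of Lemma 1.** By consistency, $M(0)=M$ when $A=0$. So the only unidentified distribution in the three effects is that of $\hat Y(1,M(1))$ given $A=0$. It equals $\mathbb E[w\,f(y\mid1,z,m)]$, where
$$w(z,m)=\frac{P(M(1)=m\mid z,A=0)}{P(m\mid z,A=1)}.$$
Numerator and denominator integrate the same function $P(M(1)=m\mid z,u)$ against the two laws in (1). Thus $\Gamma^{-1}\le w\le\Gamma$ and $\mathbb E_zw=1$.

Conversely, take any such $w$ and put $p_z=P(A=1\mid z)$. Let $U_{\rm IE}$ be uniform on $[0,1]$ and independent of $Z$. Generate $M(1)$ from $(Z,U_{\rm IE})$ by the quantile transform, with law $(p_z+(1-p_z)w)P(m\mid z,A=1)$. Set $A=1$ with probability
$$\frac{p_z}{p_z+(1-p_z)\,w(z,M(1))}.$$
Draw $M(0)$ from $P(m\mid z,A=0)$, and $Y$ from its observed conditional law, with private noise. Take the other confounders constant. This SCM reproduces $P$, and the ratio in (1) equals $w(z,M(1))$.

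Finally, substitute $w=1+c_\Gamma(s-1)$. ∎

A *signed instance* is a balanced instance with classes $(i,\sigma)$, $\sigma=\pm1$, generated as follows. The index $i$ has a law that depends only on $z$. The sign has conditional mean $\beta(i,z,m)\in[-1,1]$, where $\mathbb E_z\beta(i,z,\cdot)=0$.

Put $h_i=(x_{i,+}-x_{i,-})/2$, which ranges over $[-1,1]$, and
$$H(z,m)=\sum_iP(i\mid z)\,h_i\,\beta(i,z,m).$$
Then $F_x$ equals $H/2$ plus a function of $z$, and $\mathbb E_zH=0$. Hence (3) becomes
$$V_\Gamma(f)=\frac{c_\Gamma}2\max_{s\in\mathcal S_\Gamma,\ |h_i|\le1}\mathbb E[sH]. \tag{5}$$

**Lemma 2.** *If $\mathbb Ee^{\lambda H}\le Ce^{\lambda^2/(2t)}$ for all $\lambda>0$, then $\mathbb E[sH]\le\sqrt{2\ln(C(\Gamma+1))/t}$ for all $s\in\mathcal S_\Gamma$.*

*Proof.* Jensen's inequality gives $e^{\lambda\mathbb E[sH]}\le\mathbb E[se^{\lambda H}]\le(\Gamma+1)Ce^{\lambda^2/(2t)}$. Optimize over $\lambda$. ∎

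**Proof of Proposition 2.** Both instances are signed, with $\beta=m_i$ and $\beta=m_1$. In both, $\mathrm{DE}=0$ and $\Delta_s(i,\sigma)=\sigma c_\Gamma\mathbb E[s\beta]/k$. We have $|\mathbb E[s\beta]|\le1$, and $s=1+t\beta$ attains each value $t\in[-1,1]$. So all intervals for IE and SE equal $[-c_\Gamma/k,c_\Gamma/k]$.

For $f_2$, we have $|H|\le1$, and the choice $h\equiv1$, $s=1+m_1$ gives $\mathbb E[sH]=1$. For $f_1$, we have $H=\frac1n\sum_ih_im_i$, and Lemma 2 applies with $C=1$ and $t=n$. ∎

### B.2 Proof of Theorem 1

**Constants.** Choose a rational $\eta\in(0,1/4)$ with $(1-\eta)^2/(1+\eta)\ge1-\varepsilon$. Choose $\theta\in(1-\eta,1)$ with $\theta\sqrt\Gamma$ rational, and put $\zeta=\eta/(5(\Gamma'+1))$.

Let $m=(m_1,\dots,m_R)$ have independent coordinates with
$$P(m_j=\sqrt\Gamma)=\frac1{\Gamma+1},\qquad P(m_j=-1/\sqrt\Gamma)=\frac\Gamma{\Gamma+1}.$$
They have mean 0, variance 1 and third absolute moment at most $\sqrt\Gamma$. Let $u$ be uniform on $\{\pm1\}^R$. Multilinear monomials are orthonormal under both laws.

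**Lemma 3.** *There are $d\in\mathbb N$ and $\tau>0$, independent of $R$, with the following property. Let $Q(t)=\sum_{J\ne\emptyset}\theta^{|J|}q(J)t^J$ satisfy $\sum_Jq(J)^2\le1$ and $|Q|\le1$ on $\{\pm1\}^R$. If $\sum_{J\ni j,|J|\le d}q(J)^2\le\tau$ for all $j$, then $E(Q(m)-1)_+\le4\zeta$.*

*Proof.* Choose $d$ with $\theta^d\le\zeta$, and let $Q'$ be the part of $Q$ of degree at most $d$. Under both laws, $\|Q-Q'\|_2\le\zeta$. It suffices to show $E(Q'(m)-1)_+\le3\zeta$, which is immediate if $\|Q'\|_2\le\zeta$.

Otherwise, apply the invariance principle to $Q'/\|Q'\|_2$ under both laws, with influence bound $\tau/\zeta^2$. For small $\tau$, the distribution functions of $Q'(m)$ and $Q'(u)$ differ by at most $\zeta^2$. Split the integral $\int_1^\infty P(Q'(m)>t)\,dt$ at $1/\zeta$, and use Chebyshev's inequality beyond that point. This gives
$$E(Q'(m)-1)_+\le E(Q'(u)-1)_++2\zeta\le3\zeta,$$
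where the last step uses $Q(u)\le1$. ∎

Fix $\delta\le\min\{\eta,\zeta\tau^2/(4d)\}$, and take $R$ from the Unique Games Theorem. Put $\kappa=(1+\Gamma)^{-R}$.

**Construction.** Given a Unique Games instance, let $Z$ be the left endpoint of a uniform edge. Let the mediator be $m$ as above, independent of $Z$. On input $(z,m)$, the predictor draws a uniform edge $(z,v,\pi)$ at $z$ and a uniform $u\in\{\pm1\}^R$. It outputs the class $((v,u),\sigma)$, where $\sigma$ has mean
$$\kappa\sum_{|J|\text{ odd}}\theta^{|J|}\,u^{\pi(J)}\,m^J .$$
This mean is rational, is at most $\kappa(1+\sqrt\Gamma)^R\le1$ in absolute value, and averages to zero over $m$. We have therefore defined a signed instance of polynomial size.

In (5), $h$ is now a family of functions $h_v:\{\pm1\}^R\to[-1,1]$. Write $\hat h_v(I)=E_u[h_v(u)u^I]$. Then $H(z,m)=\kappa Q_z(m)$, where
$$Q_z(t)=\sum_{|J|\text{ odd}}\theta^{|J|}q_z(J)\,t^J,\qquad q_z(J)=E_{(v,\pi)\mid z}\,\hat h_v(\pi(J)).$$

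The polynomial $\bar h_z(t)=\sum_Jq_z(J)t^J$ is an average of the $h_v$ with permuted coordinates. It is multilinear and bounded by 1 on the cube, hence also on $[-1,1]^R$. Thus $\sum_Jq_z(J)^2\le1$, and
$$|Q_z(u)|=\tfrac12|\bar h_z(\theta u)-\bar h_z(-\theta u)|\le1 .$$

**Completeness.** Suppose $\Lambda$ satisfies a fraction at least $1-\delta$ of the edges. Take
$$h_v(u)=u_{\Lambda(v)},\qquad s(z,m)=1+\sqrt\Gamma\,m_{\Lambda(z)}.$$
Then $s\in\{0,\Gamma+1\}$ and $\mathbb E_zs=1$. Also, $Q_z(m)=\theta E_{(v,\pi)\mid z}\,m_{\pi^{-1}(\Lambda(v))}$. By orthonormality, $\mathbb E[sQ_z]$ is $\theta\sqrt\Gamma$ times the fraction of satisfied edges. So
$$V_\Gamma(f)\ge\frac{\kappa c_\Gamma}2(1-\eta)^2\sqrt\Gamma. \tag{6}$$

**Soundness.** Suppose the value is at most $\delta$, and fix any $h$. Call $z$ *exceptional* if $\sum_{J\ni j,|J|\le d}q_z(J)^2>\tau$ for some $j$, and label it with such a $j$.

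Put $I_l(v)=\sum_{J\ni l,|J|\le d}\hat h_v(J)^2$. Then $I_l(v)\le1$ and $\sum_lI_l(v)\le d$. Label each $v$ uniformly from the at most $2d/\tau$ indices with $I_l(v)\ge\tau/2$. Label all remaining vertices arbitrarily.

For an exceptional $z$, Jensen's inequality gives $E_{(v,\pi)\mid z}I_{\pi(j)}(v)>\tau$. Hence $I_{\pi(j)}(v)\ge\tau/2$ on a fraction at least $\tau/2$ of its edges. In expectation, the labeling satisfies a fraction at least $P(Z\text{ exceptional})\,\tau^2/(4d)$ of all edges. Therefore $P(Z\text{ exceptional})\le\zeta$.

For exceptional $z$, we use $\mathbb E_z(Q_z-1)_+\le\|Q_z\|_2\le1$. For all other $z$, we use Lemma 3. Every $s\in\mathcal S_{\Gamma'}$ then satisfies
$$\mathbb E[sQ_z]\le1+(\Gamma'+1)\,\mathbb E(Q_z-1)_+\le1+5\zeta(\Gamma'+1)=1+\eta .$$
Thus $V_{\Gamma'}(f)\le\gamma:=\kappa c_{\Gamma'}(1+\eta)/2$. Comparing with (6) proves the theorem. ∎

### B.3 Proofs of Theorem 2 and Proposition 1

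**Proof of Theorem 2.** Take an instance of Chan's problem with $t=\Gamma$. Let $Z$ be a random constraint, and let $m$ be uniform on $\mathbb F_2^r$. The predictor picks a uniform $j\neq0$ and outputs $(v_j,b_j\chi_j(m))$. This is a signed instance, with
$$H(z,m)=\frac1t\sum_jh_{v_j}b_j\chi_j(m).$$

Suppose $h$ has value at least $1-\delta$. Each satisfied constraint has a point $m^*$ with $H=1$, and there we take $s=(\Gamma+1)\mathbf 1\{m=m^*\}$. On the other constraints we take $s=1$. By (5), $V_\Gamma\ge c_\Gamma(1-\delta)/2$.

Suppose instead that the value is at most $(t+1)2^{-t}+\delta$, where $\delta\le(t+1)2^{-t}$. By linearity, the maximum in (5) is attained at a $\pm1$ assignment $h$. Keep each entry independently with probability $e^{\lambda/t}/(2\cosh(\lambda/t))$, and flip it otherwise. Summing over the $t+1$ satisfying patterns, the perturbed assignment has expected value
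$$(t+1)2^{-t}\cosh(\lambda/t)^{-t}\ \mathbb Ee^{\lambda H}.$$
This is at most $2(t+1)2^{-t}$. Hence $\mathbb Ee^{\lambda H}\le2\cosh(\lambda/t)^t\le2e^{\lambda^2/(2t)}$, and Lemma 2 finishes the proof. ∎

**Proof of Proposition 1.** Given a matrix $C$ without zero rows, draw $(z,i)$ with probability proportional to $|C_{zi}|$. Let $m$ be a uniform sign and $\beta=\operatorname{sign}(C_{zi})\,m$. Here $\mathcal S_\Gamma=\{1+t_zm:|t_z|\le1\}$, so (5) gives
$$V_\Gamma=c_\Gamma W,\qquad W=\frac{\|C\|_{\infty\to1}}{2\sum|C_{zi}|}.$$
The first claim follows from Raghavendra & Steurer (2009).

The two cases in the second claim are $W\le\gamma$ and $W>5\gamma/3$. Distinguishing them along a fine geometric grid of $\gamma$ would approximate $W$ within a factor $1.67<K_G$. ∎

### B.4 Proof of Theorem 3

Fix $\ell$ and write $V=V(\ell)$. Each $s\in\mathcal S_\Gamma$ and $x\in\{\pm1\}^k$ gives a one-dimensional solution of (4), so $V\le B(\ell)$.

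For the other direction, put $g_x=c_\Gamma(F_x-\mathbb E_zF_x)$. This is linear in $x$, so it is also defined for vector arguments. The objective in (3) equals $\ell\cdot x+\mathbb E[sg_x]$.

**Step 1: Light weights.** Call $b(z,m)$ *light* if $0\le b\le\Gamma$ and $\mathbb E_zb\le1$ for all $z$. Then $b+1-\mathbb E_zb\in\mathcal S_\Gamma$. Since $\mathbb E_zg_x=0$,
$$\ell\cdot x+\mathbb E[bg_x]\le V\qquad\text{for all }x\in[-1,1]^k. \tag{7}$$
Taking $b=0$ shows $\|\ell\|_1\le V$.

Apply (7) to $(b\mathbf 1\{g_x>0\},x)$ and to $(b\mathbf 1\{g_x<0\},-x)$, and add. This gives $\mathbb E[b|g_x|]\le2V$. By Grothendieck's inequality, in any real Hilbert space,
$$\mathbb E\langle\mathbf a,g_{\mathbf v}\rangle\le2K_GV\qquad\text{whenever }\|\mathbf a(z,m)\|\le b(z,m),\ \|\mathbf v_y\|\le1. \tag{8}$$

**Step 2: Norms.** Fix a solution of (4). Put $\mathbf r=\mathbf s-\mathbf e$ and $N=\mathbb E\langle\mathbf r,g_{\mathbf x}\rangle$. Because $\mathbb E_z\mathbf r=0$, the objective is at most $\|\ell\|_1+N\le V+N$.

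Let $t=\langle\mathbf s,\mathbf e\rangle$. From $t^2\le\|\mathbf s\|^2\le(\Gamma+1)t$, we get $0\le t\le\Gamma+1$. Also $\mathbb E_zt=1$ and $\|\mathbf r\|^2\le(\Gamma-1)t+1$. Hence
$$\|\mathbf r\|\le\Gamma,\qquad \mathbb E_z\|\mathbf r\|^2\le\Gamma .$$
So $b_0=\|\mathbf r\|/\sqrt\Gamma$ is light, and (8) gives $N\le2K_G\sqrt\Gamma\,V$. This proves the factor $1+2K_G\sqrt\Gamma$.

**Step 3: Gaussian rounding.** Let $G$ be a standard Gaussian vector. Put $\xi=\langle\mathbf r,G\rangle$ and $X_y=\operatorname{sign}\langle\mathbf x_y,G\rangle$. We have $E_G[\xi X_y]=\sqrt{2/\pi}\,\langle\mathbf r,\mathbf x_y\rangle$, and $E_G[|\xi|X_y]=0$ by symmetry. Therefore
$$N=\sqrt{2\pi}\ E_G\,\mathbb E[\xi_+g_X]. \tag{9}$$

**Step 4: Concentration in each stratum.** Put $\mu=\sqrt{\Gamma/(2\pi)}$ and $a_z(G)=\mathbb E_z\xi_+$. Then $E_Ga_z=\mathbb E_z\|\mathbf r\|/\sqrt{2\pi}\le\mu$. Moreover,
$$a_z(G)=\max_{0\le\varphi(m)\le1}\langle\mathbb E_z[\varphi\mathbf r],G\rangle .$$

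Let $\mathbf u=\mathbb E_z[\varphi\mathbf s]$, so that $\mathbf e-\mathbf u=\mathbb E_z[(1-\varphi)\mathbf s]$. The second constraint in (4) gives $\langle\mathbf u,\mathbf e-\mathbf u\rangle\ge0$, that is, $\|\mathbf u-\mathbf e/2\|\le1/2$. Hence
$$\|\mathbb E_z[\varphi\mathbf r]\|=\|\mathbf u-(\mathbb E_z\varphi)\mathbf e\|\le1 .$$
So $a_z$ is 1-Lipschitz, and Gaussian concentration yields
$$E_G(a_z-\mu)_+^4\le\int_0^\infty4t^3e^{-t^2/2}\,dt=8. \tag{10}$$

**Step 5: Repair.** For every $G$, the function
$$\tilde b=\frac{\min\{\xi_+,\Gamma\mu\}}{\max\{\mu,a_z\}}$$
is light. As $E_GX=0$, inequality (7) gives $E_G\mathbb E[\tilde bg_X]\le V$.

The remainder $D=\xi_+-\mu\tilde b$ satisfies
$$0\le D\le(\xi-\Gamma\mu)_++\frac{\xi_+(a_z-\mu)_+}\mu\le\frac{\xi_+^2}{4\Gamma\mu}+\frac{\xi_+(a_z-\mu)_+}\mu .$$
Use $E_G\xi_+^4=\frac32\|\mathbf r\|^4$, the bound $\|\mathbf r\|\le\Gamma$, Cauchy–Schwarz and (10). We obtain
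$$\|D\|_{L^2(G)}\le\Big(\tfrac14\sqrt{3/2}+12^{1/4}\Big)\frac{\|\mathbf r\|}\mu\le2.17\sqrt{2\pi}\ b_0 .$$

Now apply (8) in the Hilbert space $L^2(G)$, where each $X_y$ has norm 1. It gives $E_G\mathbb E[Dg_X]\le2.17\sqrt{2\pi}\cdot2K_GV$. Substituting $\xi_+=\mu\tilde b+D$ into (9),
$$N\le\sqrt{2\pi}\,\mu V+8.68\,\pi K_GV\le(\sqrt\Gamma+49)\,V .$$
Hence $B(\ell)\le(\sqrt\Gamma+50)V$. The direct effect is computed exactly, so the theorem follows. ∎

**Running time.** Eliminate one vector per stratum using $\mathbb E_z\mathbf r=0$. The program is then bounded and strictly feasible: take $\mathbf e$, the $\mathbf x_y$ and the remaining $\mathbf r$ mutually orthogonal, with the latter short. The ellipsoid method solves it to exponentially small error in polynomial time. Since $V_\Gamma(f)$ is a rational of polynomial bit length, this yields a $\rho$-audit for every $\rho>\rho(\Gamma)$.

### B.5 Proof of Corollary 1

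**Upper bound.** Both $L$ and $B_\Gamma$ are convex and Lipschitz, and $B_\Gamma$ vanishes at the uniform predictor. The ellipsoid method therefore solves the program to any accuracy. Mixing the result with a small amount of the uniform predictor makes it exactly feasible, at an arbitrarily small cost in loss. By Theorem 3, each feasible $f$ has $V_\Gamma(f)\le\gamma$, and each $f$ with $V_\Gamma(f)\le\gamma/\rho(\Gamma)$ is feasible.

**Lower bound.** Suppose a $\rho$-learner exists with $\rho<\sqrt\Gamma$. Increasing $\rho$ if needed, take it rational and at least 1. Theorem 1 gives rational constants $\gamma_0,\alpha>0$ such that distinguishing $V_\Gamma(f)\le\gamma_0$ from $V_\Gamma(f)\ge\rho\gamma_0+\alpha$ is NP-hard on balanced instances.

Let the label $Y$ have conditional law $f$. Then
$$L(\hat f)-L(f)=d^2,\qquad d^2:=\sum_{a,z,m}P(a,z,m)\,\|\hat f(\cdot\mid a,z,m)-f(\cdot\mid a,z,m)\|_2^2 .$$
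Run the learner with tolerance $\rho\gamma_0$ and accuracy $\varepsilon=\alpha^2/(8\Gamma^2k)$. In the first case, $d^2\le\varepsilon$.

On a balanced instance, each distribution in the three effects averages the predictor with weights at most $2\Gamma P(a,z,m)$. Hence $|V_\Gamma(f)-V_\Gamma(\hat f)|\le2\Gamma\sqrt k\,d$. In the second case, this forces $d^2\ge\alpha^2/(4\Gamma^2k)=2\varepsilon$. Computing $d^2$ distinguishes the two cases in polynomial time. ∎
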